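# Marginal integration with missing responses: exact moment conditions for strong uniform consistency

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Marginal integration recovers the components of an additive regression by averaging a $d$-variate kernel fit. With responses missing at random, its strong uniform consistency has been deduced from that of the fit, which requires $nh^d/\log n\to\infty$. We show that the average can converge when the fit does not.

Let $d\ge2$. Assume that the components are continuous, that the covariate density on a cube and the error scale are bounded away from zero and infinity, and that the standardized errors are independent of the design. Assume also that the covariate law of the complete cases is doubling, which allows the propensity to vanish. For a class of radial kernels containing the Gaussian one, the estimators are strongly uniformly consistent for all bandwidths tending to zero if and only if the errors have a finite moment of order $d/(d-1)$. The convergence is then uniform over $0<h\le b_n$, for any $b_n\to0$. When the propensity is bounded away from zero, we also treat prescribed bandwidths: for $h=n^{-\kappa}$, the critical moment has order $1/(1-\min\{\kappa,1/d\})$.

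**KEYWORDS** Additive models; Marginal integration; Missing data; Moment conditions; Uniform in bandwidth consistency

**MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62G20; 60F15

## 1. Introduction

A kernel regression estimator is reliable at a point only if many observations lie near it. With $d$ covariates, this is hard to ensure at all points at once. Additive models reduce the problem to the estimation of univariate functions by assuming that

$$Y=m(\mathbf X)+\sigma(\mathbf X)\epsilon,\qquad m(\mathbf x)=\mu+\sum_{\alpha=1}^d g_\alpha(x_\alpha).\tag{1}$$

Splines (Stone, 1985) and smooth backfitting (Mammen et al., 1999) use this structure from the start. Marginal integration (Newey, 1994; Tjøstheim and Auestad, 1994; Linton and Nielsen, 1995) first computes an unrestricted fit and then averages out all the covariates but one. The resulting estimator is explicit, but it appears to need a good $d$-variate fit.

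When responses are missing at random (MAR), Boente and Martínez (2016) proposed four estimators of this kind and proved that they are strongly uniformly consistent (their Theorem 3.2.1 and Corollaries 3.2.1 and 3.2.2). They assume a Lipschitz covariate density, a continuous propensity bounded away from zero, errors with exponential moments, and

$$h_n\to0,\qquad nh_n^d/\log n\to\infty.\tag{2}$$

Their proof establishes the uniform convergence of the preliminary fit and then integrates it.

Other uniform results also go through a consistent $d$-variate smoother. The robust estimators of Boente and Martínez (2017) are strongly consistent under the analogue of (2) for unequal bandwidths. Kong et al. (2010) integrate a uniform Bahadur representation. Debbarh (2007) obtains exact uniform limits for bounded responses, using a uniformly consistent estimator of a smooth covariate density. Exponential moments can be avoided by using Einmahl and Mason (2005), who show that the Nadaraya–Watson estimator converges uniformly over bandwidths with $h^d\ge c(\log n/n)^{1-2/r}$ under a moment of order $r>2$. However, no argument of this type can remove (2). That condition is necessary for the uniform consistency of the Nadaraya–Watson estimator, even for bounded responses (see their Remark 5).

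In this paper we study the averaged weights directly. We assume a cubic support, a covariate density and an error scale bounded away from zero and infinity, and standardized errors independent of the design. For regular radial kernels such as the Gaussian one, we obtain the following results for all four estimators.

* If the covariate law of the complete cases is doubling, no lower bound on the bandwidth is needed. Strong uniform consistency holds for all bandwidths tending to zero exactly when $\mathbb E|\epsilon|^{d/(d-1)}<\infty$. A finite variance therefore suffices in every dimension $d\ge2$. The density and the propensity may be discontinuous, and the propensity may vanish.
* If the propensity is bounded away from zero and the errors have some moment of order greater than one, a regular sequence $h_n\to0$ gives strong uniform consistency exactly when $\sum_nP(|\epsilon|>n\max\{h_n,n^{-1/d}\})<\infty$.

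To our knowledge, both characterizations are new even when no response is missing. It is known from matching with a fixed number of neighbors (Abadie and Imbens, 2006) that an average of inconsistent fits can estimate a scalar consistently. Here the convergence must hold almost surely and uniformly in both the argument and the bandwidth, and it is the supremum over the argument that produces the exponent $d/(d-1)$. Our proofs borrow the emphasis on weights from Stone (1977), covering arguments in the style of Devroye and Wagner (1980), entropy arguments in the style of Nolan and Pollard (1987), and the truncation of Fuk and Nagaev (1971).

Section 2 defines the estimators. Section 3 states the assumptions and the results, including a rate of convergence. All proofs are in the Appendix.

## 2. The estimators

Let $(y_i,\mathbf x_i,\delta_i)$, $i\ge1$, be independent copies of $(Y,\mathbf X,\delta)$, where (1) holds and $\mathbf X\in\mathcal C=[0,1]^d$ with $d\ge2$. The response $y_i$ is available only if $\delta_i=1$, and we then call $i$ a *complete case*. The propensity is $p(\mathbf X)=P(\delta=1\mid\mathbf X)$. We write $\mathbf x_{\underline\alpha}$ for $\mathbf x$ with coordinate $\alpha$ removed, and $(t,\mathbf u)$ for the point with $x_\alpha=t$ and $\mathbf x_{\underline\alpha}=\mathbf u$.

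### 2.1. *Preliminary estimators*

Given a kernel profile $K$ and a bandwidth $h>0$, put

$$K_i=K(\|\mathbf x-\mathbf x_i\|/h),\qquad S_i=\sum_{l=1}^nK(\|\mathbf x_i-\mathbf x_l\|/h).$$

The preliminary estimators are

$$\widetilde m_h(\mathbf x)=\sum_{i=1}^nw_i(\mathbf x,h)\,y_i,\qquad w_i(\mathbf x,h)=\frac{\delta_i\omega_iK_i}{\sum_{j=1}^n\delta_j\omega_jK_j}.\tag{3}$$

The choice $\omega_i=1$ gives the Nadaraya–Watson estimator on the complete cases. The choice $\omega_i=K(0)/S_i$ gives the internally normalized estimator that Boente and Martínez (2016) adapted from Hengartner and Sperlich (2005).

We only consider $n$ large enough for a complete case to exist. Then (3) is defined whenever $K$ is strictly positive. If $K$ has compact support, the denominator may vanish. In that event we give equal weights to the complete cases nearest to $\mathbf x$, and weight zero to all others.

### 2.2. *Marginal integration estimators*

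Let $\Lambda$ be one of the following two measures:

* the empirical law of $\mathbf x_{\underline\alpha1},\dots,\mathbf x_{\underline\alpha n}$, which gives the *averaged* estimators;
* the marginal $Q_{\underline\alpha}$ of a fixed product probability $Q$ on $\mathcal C$, which gives the *integrated* estimators.

Given an estimator $\widehat\mu$ of $\mu$, define

$$T_n(t,h)=\int\widetilde m_h(t,\mathbf u)\,\Lambda(d\mathbf u),\qquad \widehat g_{\alpha,h}(t)=T_n(t,h)-\widehat\mu,\qquad \widehat m_h(\mathbf x)=\widehat\mu+\sum_{\alpha=1}^d\widehat g_{\alpha,h}(x_\alpha).$$

The two choices of $\omega_i$ and the two choices of $\Lambda$ give the four estimators of Boente and Martínez (2016). Natural centerings for the averaged and the integrated estimators are, respectively,

$$\widehat\mu_h=\frac1n\sum_{i=1}^n\widetilde m_h(\mathbf x_i)\qquad\text{and}\qquad\widehat\mu_h=\int\widetilde m_h\,dQ.\tag{4}$$

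## 3. Consistency

### 3.1. *Assumptions and notation*

Fix $\alpha$ and any one of the four estimators, and write

$$\Delta_n(h)=\sup_{0\le t\le1}|\widehat g_{\alpha,h}(t)-g_\alpha(t)|,\qquad s=\frac d{d-1}.$$

Let $B(\mathbf z,\rho)$ be the closed Euclidean ball. Put $\nu(A)=P(\mathbf X\in A,\delta=1)$ and $\nu(\mathbf z,\rho)=\nu(B(\mathbf z,\rho))$.

The following *basic assumptions* are in force throughout.

* **D1.** $\epsilon$ is independent of $(\mathbf X,\delta)$, $\mathbb E\epsilon=0$, and $0<\inf\sigma\le\sup\sigma<\infty$.
* **D2.** $\mathbf X$ has a density bounded away from zero and infinity on $\mathcal C$.
* **D3.** $Q$ has a bounded density, which is bounded away from zero on some cube $\mathcal C_0\subset\mathcal C$. For the averaged estimators we set $\mathcal C_0=\mathcal C$.
* **A1.** All the components are continuous. They have mean zero under the law of $\mathbf X$ for the averaged estimators, and under $Q$ for the integrated ones.
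* **K1.** $K:[0,\infty)\to[0,\infty)$ is nonincreasing, $\int K(\|\mathbf x\|)\,d\mathbf x<\infty$, and $K(u_0)>0$ for some $u_0\in(0,1]$.

The next assumptions are imposed only where stated.

* **P1.** There are $C$ and $D\ge d$ such that $0<\nu(\mathbf z,\lambda\rho)\le C\lambda^D\nu(\mathbf z,\rho)$ for all $\mathbf z\in\mathcal C$, $\rho>0$ and $\lambda\ge1$.
* **P2.** $\inf_{\mathcal C}p>0$. This implies **P1** with $D=d$, and under **P2** we always take $D=d$.
* **K2.** (i) There are $C$ and $\gamma>D$ such that $(1+v)^\gamma K(v)\le C(1+u)^\gamma K(u)$ for $0\le u\le v$.

  (ii) The sets $\{(\mathbf z,\mathbf z',\lambda)\in\mathbb R^{2d}\times[0,1]:K(\|\mathbf x-\mathbf z\|/h)\le\lambda K(\|\mathbf x-\mathbf z'\|/h)\}$, indexed by $\mathbf x\in\mathbb R^d$ and $h>0$, form a Vapnik–Chervonenkis (VC) class.
* **H1.** $0\le a_n\le b_n\to0$ and $b_n>0$. Moreover, with $\ell_n=\max\{a_n,n^{-1/d}\}$, the sequence $n^\theta\ell_n$ is nondecreasing for some $\theta\in(0,1)$.

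**Remark 3.1.** Assumption **D1** implies MAR. The doubling condition **P1** allows $p$ to vanish. For example, $p(\mathbf x)=x_1^b$ with $b>0$ satisfies it with $D=d+b$, although $\mathbb E[1/p(\mathbf X)]=\infty$ when $b\ge1$.

**Remark 3.2.** Assumption **K2** holds for every $D$ when $K(u)$ is $e^{-u^2/2}$, $\mathbb 1\{u\le1\}$ or $(1-u^2)_+^b$ with $b>0$. It also holds for $(1+u^2)^{-\gamma/2}$ with $\gamma>D$. Part (i) is immediate. In each case, the sets in (ii) are fixed Boolean combinations of positivity sets of functions from a finite-dimensional vector space, and so form a VC class (van der Vaart and Wellner, 1996, Sec. 2.6). For the Gaussian kernel, for instance, the condition reads $\|\mathbf x-\mathbf z'\|^2-\|\mathbf x-\mathbf z\|^2\le2h^2\log\lambda$.

### 3.2. *Strong uniform convergence*

Our main result places no lower bound on the bandwidth.

**Theorem 3.2.1.** *Assume **P1**, **K2** and $\widehat\mu\to\mu$ a.s. The following statements are equivalent.*

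(a) $\mathbb E|\epsilon|^{d/(d-1)}<\infty$.

(b) *For every positive sequence $b_n\to0$, $\ \sup_{0<h\le b_n}\Delta_n(h)\to0$ a.s.*

(c) *For every positive sequence $h_n\to0$, $\ \Delta_n(h_n)\to0$ a.s.*

*If* (a) *fails, then $\limsup_n\Delta_n(h_n)=\infty$ a.s. for every deterministic sequence with $0<h_n\le n^{-1/d}$.*

The critical moment does not depend on $D$, and hence not on the polynomial order at which the propensity vanishes.

Statement (b) has no counterpart for the preliminary estimators. With the Gaussian kernel, $\widetilde m_h(\mathbf x_i)\to y_i$ as $h\downarrow0$ at every complete case, so the preliminary fit reproduces the noise.

Larger bandwidths tolerate heavier tails. The next theorem gives the exact trade-off.

**Theorem 3.2.2.** *Assume **P2**, **H1** with $a_n>0$, and $\widehat\mu\to\mu$ a.s. Assume also that either **K2** holds or $na_n^d/\log n\to\infty$.*

(a) *If $\sum_nP(|\epsilon|>n\ell_n)<\infty$ and $\mathbb E|\epsilon|^r<\infty$ for some $r>1$, then $\sup_{a_n\le h\le b_n}\Delta_n(h)\to0$ a.s.*

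(b) *If $\sum_nP(|\epsilon|>n\ell_n)=\infty$, then $\limsup_n\Delta_n(a_n)=\infty$ a.s.*

A consistent centering is available without further assumptions.

**Proposition 3.2.1.** *Assume the hypotheses of Theorem 3.2.1 together with its statement* (a), *or the hypotheses of Theorem 3.2.2*(a), *omitting in both cases the hypothesis on $\widehat\mu$. Then the estimators* (4) *satisfy $\sup_h|\widehat\mu_h-\mu|\to0$ a.s., over the same range of bandwidths.*

**Corollary 3.2.1.** *Let $\widehat\mu\to\mu$ a.s.*

(a) *Under **P1**, **K2** and $\mathbb E|\epsilon|^s<\infty$, any positive data-driven bandwidth with $\widehat h_n\to0$ a.s. gives $\Delta_n(\widehat h_n)\to0$ and $\sup_{\mathcal C}|\widehat m_{\widehat h_n}-m|\to0$ a.s.*

(b) *Under **P2** and $\mathbb E|\epsilon|^s<\infty$, the same two conclusions hold for every kernel satisfying **K1** and every deterministic $h_n$ satisfying* (2).

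(c) *Under **P2** and **K2**, for any $\kappa>0$, $\ \Delta_n(n^{-\kappa})\to0$ a.s. if and only if $\mathbb E|\epsilon|^{1/(1-\min\{\kappa,1/d\})}<\infty$.*

**Remark 3.2.1.** For covariates supported on a cube, part (b) contains Corollaries 3.2.1 and 3.2.2 of Boente and Martínez (2016), with the same kernels and bandwidths. It replaces their exponential moments by one moment of order at most two, and it needs no continuity of the density, of $p$ or of $\sigma$. Part (c) shows, for example, that for $h_n=n^{-1/5}$ and $d\le5$ the critical moment has order $5/4$.

### 3.3. *A rate of convergence and the role of the propensity*

**Theorem 3.3.1.** *Assume **P2** and **H1** with $a_n=b_n=h_n$. Let all the components be Hölder continuous with exponent $\beta\in(0,1]$, let **K2** hold with $\gamma>d+\beta$, and let $\mathbb E|\epsilon|^r<\infty$ for some $r>1$. Take $\widehat\mu=\widehat\mu_{h_n}$. Then, for every $\tau>0$,*

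$$\Delta_n(h_n)=O\Big(n^\tau\Big[\ell_n^\beta+\frac1{\sqrt{n\ell_n}}+\frac{n^{1/r}}{n\ell_n}\Big]\Big)\quad a.s.$$

For $d=3$, $\beta=1$ and $r=3$, every bandwidth $h_n\le n^{-1/3}$ thus gives the rate $n^{-1/3+\tau}$. The exponent $1/3$ is the optimal one for a single Lipschitz regression function (Stone, 1982). We do not claim that the rate is optimal in general.

Finally, **P1** cannot be replaced by positivity of the propensity.

**Proposition 3.3.1.** *Let $d=2$, $\alpha=1$, $\sigma\equiv1$ and $\epsilon\sim N(0,1)$. Let $\mathbf X$ and $Q$ be uniform on $\mathcal C$, and let $p(\mathbf x)=\exp\{-\exp(x_2^{-3})\}$ for $x_2>0$. For the integrated estimators with the Gaussian kernel and $\widehat\mu\to\mu$ a.s., we have $\limsup_n\sup_{0<h\le b_n}\Delta_n(h)=\infty$ a.s. for every positive sequence $b_n$.*

## References

Abadie, A., Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74:235–267.

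Boente, G., Martínez, A. M. (2016). Estimating additive models with missing responses. *Commun. Stat. Theory Methods* 45:413–429.

Boente, G., Martínez, A. (2017). Marginal integration M-estimators for additive models. *TEST* 26:231–260.

Debbarh, M. (2007). Some uniform limit results in additive regression model. arXiv:0706.1161.

Devroye, L. P., Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Stat.* 8:231–239.

Einmahl, U., Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Stat.* 33:1380–1403.

Fuk, D. Kh., Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16:643–660.

Hengartner, N. W., Sperlich, S. (2005). Rate optimal estimation with the integration method in the presence of many covariates. *J. Multivar. Anal.* 95:246–272.

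Kong, E., Linton, O., Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econom. Theory* 26:1529–1564.

Linton, O. B., Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* 82:93–100.

Mammen, E., Linton, O., Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Stat.* 27:1443–1490.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econom. Theory* 10:233–253.

Nolan, D., Pollard, D. (1987). U-processes: rates of convergence. *Ann. Stat.* 15:780–799.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Stat.* 5:595–645.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Stat.* 10:1040–1053.

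Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Stat.* 13:689–705.

Tjøstheim, D., Auestad, B. H. (1994). Nonparametric identification of nonlinear time series: projections. *J. Am. Stat. Assoc.* 89:1398–1409.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

## Appendix

The *design* is the sequence $(\mathbf x_i,\delta_i)_{i\ge1}$. It is independent of $(\epsilon_i)_{i\ge1}$. The letters $c$ and $C$ denote positive nonrandom constants that may change from line to line. They do not depend on sample sizes, indices, points or bandwidths. Sample sizes are taken large, and the probability space is complete, so that the suprema below are measurable.

Let $\mathcal H_n=\{h>0:a_n\le h\le b_n\}$. We treat three settings together.

* **S1.** **P1** and **K2** hold, $a_n=0$ and $0<b_n\to0$. Then **H1** holds with $\theta=1/d$.
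* **S2.** **P2**, **H1** and **K2** hold, and $a_n>0$.
* **S3.** **P2** and **H1** hold, and $na_n^d/\log n\to\infty$.

Lemmas A.1 to A.7 hold in each setting.

Let $\Lambda^t$ be the image of $\Lambda$ under $\mathbf u\mapsto(t,\mathbf u)$, and put

$$W_{i,n}(t,h)=\int w_i(\mathbf x,h)\,\Lambda^t(d\mathbf x),\qquad \overline W_{i,n}=\sup_{t\in[0,1],\,h\in\mathcal H_n}W_{i,n}(t,h),\qquad \xi_i=\sigma(\mathbf x_i)\epsilon_i.$$

The $W_{i,n}$ are nonnegative, sum to one and depend only on the design. By (1),

$$T_n(t,h)-\mu-g_\alpha(t)=\sum_{i}W_{i,n}(t,h)\xi_i+\int\sum_iw_i(\mathbf x,h)[m(\mathbf x_i)-m(\mathbf x)]\,\Lambda^t(d\mathbf x)+\sum_{\alpha'\ne\alpha}\int g_{\alpha'}\,d\Lambda.\tag{A.1}$$

We begin with some deterministic facts. Let $\mathbf z\in\mathcal C$ and $0<\rho\le2\sqrt d$. By **D2** and **P1**,

$$c\rho^D\le\nu(\mathbf z,\rho)\le C\rho^d.\tag{A.2}$$

If a cube $I\subset\mathcal C$ has diameter comparable to $\rho$ and meets $B(\mathbf z,\rho)$, then $\nu(I)\ge c\,\nu(\mathbf z,\rho)$. This follows by applying **P1** to the ball inscribed in $I$. Partitioning into such cubes, of diameter at most $\rho$, gives

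$$c\rho^{-d}\le\int_{\mathcal C_0}\frac{\nu(d\mathbf z)}{\nu(\mathbf z,\rho)}\le\int_{\mathcal C}\frac{\nu(d\mathbf z)}{\nu(\mathbf z,\rho)}\le C\rho^{-d}.\tag{A.3}$$

Finally, write $K=\int_0^{K(0)}\mathbb 1\{K>v\}\,dv$. By **K1**, the level sets of $K(\|\cdot\|)$ are balls whose volumes are integrable in $v$. Hence

$$\#\{l\le n:\mathbf x_l\in B(\mathbf x_i,\rho)\}\le M+M'\rho^d\ \text{ for all }\rho\quad\Longrightarrow\quad S_i\le C(M+M'h^d).\tag{A.4}$$

**Lemma A.1.** *There is a constant $L$ such that, almost surely, the following statements hold for all large $n$, all $\mathbf z\in\mathcal C$ and all $t\in[0,1]$.*

(a) *If $\rho_n:=L(\log n/n)^{1/D}\le\rho\le1$, then $B(\mathbf z,\rho)$ contains at least $cn\rho^D$ complete cases.*

(b) *The number of $i\le n$ with $\mathbf x_i\in B(\mathbf z,\rho)$ is at most $C(n\rho^d+\log n)$ for every $\rho$. It is at least $cn\rho^d$ if $L(\log n/n)^{1/d}\le\rho\le1$.*

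(c) *Let $\rho\ge L(\log n/n)^{1/(d-1)}$. Then $\Lambda^t(B(\mathbf z,\rho))\le C\rho^{d-1}$. If also $\mathbf z\in\mathcal C_0$ and $\rho\le1$, then $\Lambda^{z_\alpha}(B(\mathbf z,\rho))\ge c\rho^{d-1}$.*

**Proof.** In dimension $d$ or $d-1$, there are polynomially many dyadic subcubes of the unit cube with side at least $1/n$. Consider their counts of complete cases, of covariates and of projected covariates. By Chernoff's inequality and the Borel–Cantelli lemma, eventually every such count whose mean exceeds a large multiple of $\log n$ lies within a factor two of its mean.

Each ball in the statement, intersected with the unit cube, contains a dyadic cube of comparable size and is covered by boundedly many of them. The claims now follow from (A.2) and **D2**. For small $\rho$, the upper bound in (b) follows by monotonicity. For the integrated estimators, (c) follows directly from **D3**. □

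The threshold in (c) is $o(n^{-1/d})$. Thus $\Lambda$ behaves like Lebesgue measure even at the scale of the distances between neighboring observations.

**Lemma A.2.** *Almost surely,*

$$\sup_{h\in\mathcal H_n}\sup_{\mathbf x\in\mathcal C}\sum_iw_i(\mathbf x,h)|m(\mathbf x_i)-m(\mathbf x)|\to0.$$

*Under the hypotheses of Theorem 3.3.1, this supremum is $O(\ell_n^\beta\log^2n)$ a.s.*

**Proof.** Let $\Omega=\max_{i,j}\omega_i/\omega_j$. We have $S_i\ge K(u_0)\,\#\{l:\mathbf x_l\in B(\mathbf x_i,u_0h)\}\ge K(u_0)$. Lemma A.1(b) and (A.4) therefore give $\Omega\le C\log n$ for all $h\le1$, and $\Omega\le C$ when also $u_0h\ge\rho_n$.

Suppose that **K2** holds, and put $\rho=\max\{h,\rho_n\}$. Let $\|\mathbf x-\mathbf x_i\|>\rho$. By Lemma A.1(a), $i$ is not a nearest complete case. By **K2**(i), $K_i\le C(\rho/\|\mathbf x-\mathbf x_i\|)^\gamma K_j$ for each of the complete cases $j$ in $B(\mathbf x,\rho)$. There are at least $cn\rho^D$ of these, so

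$$w_i(\mathbf x,h)\le\frac{C\,\Omega}{n\rho^D}\Big(\frac{\rho}{\|\mathbf x-\mathbf x_i\|}\Big)^\gamma.\tag{A.5}$$

For fixed $\eta>0$, the total weight outside $B(\mathbf x,\eta)$ is thus at most

$$C\eta^{-\gamma}\,\Omega\,\rho^{\gamma-D}\le C\eta^{-\gamma}\big(b_n^{\gamma-D}+\rho_n^{\gamma-D}\log n\big)\to0.$$

In **S3**, we eventually have $u_0h\ge\rho_n$ for all $h\in\mathcal H_n$, and so $\sum_j\delta_jK_j\ge cnh^d$. The weight outside $B(\mathbf x,\eta)$ is then at most $Ch^{-d}K(\eta/h)$. This tends to zero uniformly in $h\le b_n$, since **K1** implies $u^dK(u)\to0$ as $u\to\infty$. In all three settings, the uniform continuity of $m$ gives the first claim.

For the second claim, apply (A.5) on the shells $2^k\rho<\|\mathbf x-\mathbf x_i\|\le2^{k+1}\rho$. The $k$th shell contains at most $Cn(2^k\rho)^d$ points. The sum is therefore at most

$$C\rho^\beta\Big(1+\Omega\sum_{k\ge0}2^{k(d+\beta-\gamma)}\Big)\le C\ell_n^\beta\log^2n.\qquad\square$$

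The next lemma controls the internal normalization. For an integer $N$ and $i\le2N$, let $A_i\ge1$ be the supremum of

$$\max\Big\{\frac{S_i}{1+Nh^d},\ \frac{1+Nh^d}{S_i}\Big\}$$

over $0<h\le1$ and $\max\{N,i\}\le n\le2N$. For both choices of $\omega_i$, we have $\omega_i/\omega_j\le A_iA_j$ whenever $N\le n\le2N$, $i,j\le n$ and $h\le1$.

**Lemma A.3.** *For all $q\ge1$ and $i,j\le2N$, $\ \mathbb E(A_i^q\mid\mathbf x_i,\delta_i,\mathbf x_j,\delta_j)\le C_q$.*

**Proof.** For $k\ge0$, let $B_k=B(\mathbf x_i,(2^k/N)^{1/d})$. Among the indices $l\notin\{i,j\}$ with $\mathbf x_l\in B_k$, let $M_k$ count those with $l\le2N$, and let $M_k'$ count those with $l\le N$. Conditionally, these counts are binomial. We have $\mathbb EM_k\le C2^k$, and $\mathbb EM'_k\ge c2^k$ if $2^k\le N$. By (A.4) and the lower bound on $S_i$ used in Lemma A.2,

$$A_i\le C\Big(1+\sup_{k\ge0}\frac{M_k}{2^k}+\max_{2^k\le N}\frac{2^k}{1+M_k'}\Big).$$

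Let $v$ exceed a large constant. Chernoff's inequality gives $P(M_k>v2^k)\le e^{-v2^k}$. The event $2^k/(1+M'_k)>v$ is empty if $2^k\le v$, and otherwise has probability at most $e^{-c2^k}$. Summing over $k$ shows that $A_i$ has an exponential tail, uniformly in the conditioning values. □

We now bound the weight of an observation simultaneously for all $t$ and $h$, with no logarithmic loss. Let $\mathcal R_N$ be the set of numbers $2^k$, $k\in\mathbb Z$, that lie in $[\ell_N,2\sqrt d]$, and put

$$v_N(\mathbf z)=\sum_{\rho\in\mathcal R_N}\frac{\rho^{d-1}}{1+N\nu(\mathbf z,\rho)}.$$

**Lemma A.4.** *There are functions $Z_{i,N}\ge0$ of the design, $i\le2N$, with $\mathbb E(Z_{i,N}^q\mid\mathbf x_i,\delta_i)\le C_q$ for every $q\ge1$, such that almost surely, for all large $N$,*

$$\overline W_{i,n}\le\delta_iZ_{i,N}\,v_N(\mathbf x_i)\qquad\text{for all }N\le n\le2N\text{ and }i\le n.$$

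**Proof.** For each $\rho\in\mathcal R_N$, partition $\mathcal C$ into congruent cubes with diameter in $[c\rho,u_0\rho/4]$. Let $\mathcal P_\rho$ consist of the cubes that meet $B(\mathbf x_i,\rho)$. There are at most $C$ of them, and each satisfies $\nu(I)\ge c\,\nu(\mathbf x_i,\rho)$. For $I\in\mathcal P_\rho$, put

$$J=\{j\le N:j\ne i,\ \delta_j=1,\ \mathbf x_j\in I\},\qquad\Theta_{\rho,I}=\frac{1+A_i\sum_{j\in J}A_j}{(1+|J|)^2}.$$

We make one exception: if $\rho=\min\mathcal R_N$ and $\ell_N\le2N^{-1/d}$, we put $\Theta_{\rho,I}=1$.

*Pointwise bound.* Given $\mathbf x\in\mathcal C$, let $\rho$ be the least element of $\mathcal R_N$ with $\|\mathbf x-\mathbf x_i\|\le\rho$, and let $I\in\mathcal P_\rho$ contain $\mathbf x$. We claim that

$$w_i(\mathbf x,h)\le C\,\Theta_{\rho,I}\qquad\text{for }N\le n\le2N,\ h\in\mathcal H_n.\tag{A.6}$$

This is trivial in the exceptional case and when $J$ is empty. Two cases remain.

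* Suppose $\rho>\min\mathcal R_N$. Then $\|\mathbf x-\mathbf x_i\|>\rho/2$, so every $\mathbf x_j$ with $j\in J$ is strictly closer to $\mathbf x$ than $\mathbf x_i$ is. Hence $K_j\ge K_i$, and $w_i=0$ if the denominator in (3) vanishes.
* Suppose $\rho=\min\mathcal R_N$ and $\ell_N>2N^{-1/d}$. By **H1**, $\ell_n\ge\ell_N/2>n^{-1/d}$, so $h\ge a_n=\ell_n>\rho/4$. Hence $K_j\ge K(u_0)\ge cK_i$ for $j\in J$, and the denominator in (3) is positive.

In both cases, the Cauchy–Schwarz inequality gives

$$w_i\le\frac{C}{1+\sum_{j\in J}\omega_j/\omega_i}\le C\,\frac{1+\sum_{j\in J}\omega_i/\omega_j}{(1+|J|)^2}\le C\,\Theta_{\rho,I},$$

which is (A.6). We integrate (A.6) against $\Lambda^t$ and use Lemma A.1(c). This yields

$$\overline W_{i,n}\le C\sum_{\rho\in\mathcal R_N}\rho^{d-1}\sum_{I\in\mathcal P_\rho}\Theta_{\rho,I}=:Z_{i,N}\,v_N(\mathbf x_i).$$

Also, $\overline W_{i,n}=0$ when $\delta_i=0$.

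*Moments.* All expectations are now conditional on $(\mathbf x_i,\delta_i)$. By Chernoff's inequality, a binomial variable $M$ satisfies $\mathbb E(1+M)^{-q}\le C_q(1+\mathbb EM)^{-q}$.

Put $\bar A=\sum_{j\in J}A_j/(1+|J|)$. Jensen's inequality gives $\bar A^q\le\sum_{j\in J}A_j^q/(1+|J|)$. In the $j$th term, condition also on $(\mathbf x_j,\delta_j)$, and apply the Cauchy–Schwarz inequality and Lemma A.3. We obtain

$$\mathbb E\bar A^q\le C_q\,\frac{N\nu(I)}{1+N\nu(I)}\le C_q.$$

Outside the exceptional case, $\Theta_{\rho,I}\le(1+A_i\bar A)/(1+|J|)$, so Hölder's inequality yields

$$(\mathbb E\,\Theta_{\rho,I}^q)^{1/q}\le\frac{C_q}{1+N\nu(\mathbf x_i,\rho)}.$$

This also holds in the exceptional case, where $N\nu(\mathbf x_i,\rho)\le C$ by (A.2). Minkowski's inequality completes the proof. □

**Lemma A.5.**

(a) *For every $\tau>0$, almost surely $\max_{i\le n}\overline W_{i,n}\le n^{\tau-(d-1)/D}$ for large $n$. Under **P2**, the bound $n^\tau/(n\ell_n)$ also holds.*

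(b) *Assume $\mathbb E|\epsilon|^s<\infty$ in **S1**, and $\sum_nP(|\epsilon|>n\ell_n)<\infty$ in **S2** and **S3**. Then $\max_{i\le n}\overline W_{i,n}|\epsilon_i|\to0$ a.s.*

**Proof.** (a) Use (A.2) and split the sum defining $v_N$ at $\rho=N^{-1/D}$. This gives $v_N\le CN^{-(d-1)/D}$. Under **P2**, we also have

$$v_N\le\sum_{\rho\in\mathcal R_N}\frac C{N\rho}\le\frac C{N\ell_N}.\tag{A.7}$$

By Markov's inequality with large $q$ and the Borel–Cantelli lemma, $\max_iZ_{i,N}\le N^{\tau/2}$ eventually. Now apply Lemma A.4 with $N=n$.

(b) In this part $N$ runs over powers of two. For $z\ge1$, put

$$F(z)=\sum_NN\,P\big(\delta\,v_N(\mathbf X)\,|\epsilon|>1/z\big).$$

We first show that $F(z)\le Cz^b$ for some $b$.

In **S1**, fix $w>0$ and let $\varrho=w^{1/(d-1)}$. Choose constants $c_1$ and $c_2$, independent of $w$, such that the following sums over dyadic $\rho$ satisfy

$$\sum_{\rho\le c_1\varrho}\rho^{d-1}\le\frac w2,\qquad c_2\sum_{\rho>c_1\varrho}(\varrho/\rho)^{1/2}\le\frac12.$$

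If $v_N(\mathbf z)>w$, then for some dyadic $\rho\in(c_1\varrho,2\sqrt d]$ the corresponding term of $v_N(\mathbf z)$ exceeds $c_2w(\varrho/\rho)^{1/2}$. This forces

$$N<\frac{(\rho/\varrho)^{d-1/2}}{c_2\,\nu(\mathbf z,\rho)}.$$

The powers of two below a given number sum to at most twice that number. Hence, by (A.3),

$$\sum_NN\,\nu\{v_N>w\}\le C\sum_{\rho>c_1\varrho}(\rho/\varrho)^{d-1/2}\rho^{-d}\le C\varrho^{-d}=Cw^{-s}.$$

Taking $w=1/(z|\epsilon|)$ and using independence gives $F(z)\le Cz^s\,\mathbb E|\epsilon|^s$.

In **S2** and **S3**, put $e_n=n\ell_n$. By **H1**, $e_n$ is increasing and $e_{kn}\ge k^{1-\theta}e_n$. Grouping the indices in blocks of length $k=\lceil z^{1/(1-\theta)}\rceil$ gives

$$\sum_nP(z|\epsilon|>e_n)\le\lceil z^{1/(1-\theta)}\rceil\Big(1+\sum_nP(|\epsilon|>e_n)\Big).\tag{A.8}$$

By (A.7) and monotonicity, $F(z)\le2\sum_nP(Cz|\epsilon|>e_n)\le Cz^{1/(1-\theta)}$.

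Now fix $\eta\in(0,1)$. Split according to whether $Z_{i,N}\le1$ or $2^{k-1}<Z_{i,N}\le2^k$ for some $k\ge1$. The conditional moment bound of Lemma A.4 remains valid given $\epsilon_i$. So, for $q>b$,

$$\sum_N\sum_{i\le2N}P\big(\delta_iZ_{i,N}v_N(\mathbf x_i)|\epsilon_i|>\eta\big)\le C_q\sum_{k\ge0}2^{-kq}F(2^k/\eta)<\infty.$$

The Borel–Cantelli lemma and Lemma A.4 give the result. □

As $h\downarrow0$, the weights have no useful modulus of continuity. They can nevertheless be approximated by a small set of vectors.

**Lemma A.6.** *Almost surely, for all large $n$, the set of vectors $(W_{i,n}(t,h))_{i\le n}$, with $t\in[0,1]$ and $h\in\mathcal H_n$, has a subset $\mathcal N_n$ with the following properties. It depends only on the design, it has at most $n^C$ elements, and every vector of the set is within $n^{-2}$ of it in the norm $\|\cdot\|_1$.*

**Proof.** We use the covering theorem for VC classes (van der Vaart and Wellner, 1996, Theorem 2.6.4). For any probability measure and any $\eta\in(0,1)$, a VC class splits into at most $C\eta^{-V}$ groups, within each of which symmetric differences have probability at most $\eta$. The constants $C$ and $V$ depend only on the class.

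Let $\varepsilon=n^{-5}$. For $i,j\le n$ and integers $0\le l\le n^5$, consider two types of inequalities in $(\mathbf x,h)$:

1. $\|\mathbf x-\mathbf x_i\|\le\|\mathbf x-\mathbf x_j\|$;
2. $K_i\le l\varepsilon K_j$ in **S1** and **S2**, or $K_i\le l\varepsilon K(0)$ in **S3**.

For $\mathbf x=(t,\mathbf u)$, we have $\mathbf x-\mathbf x_i=(t,\mathbf 0)-\mathbf z_i$ with $\mathbf z_i=\mathbf x_i-(0,\mathbf u)$. Each inequality thus states that $(\mathbf z_i,\mathbf z_j,l\varepsilon)$ belongs to a set indexed by $(t,h)$.

For each type, these sets lie in a fixed VC class. For the first type, this follows as in Remark 3.2. For the second type, it is **K2**(ii) in **S1** and **S2**. In **S3**, the monotonicity of $K$ turns $K_i\le\lambda K(0)$ into a comparison of $\|(t,\mathbf 0)-\mathbf z_i\|^2$ with $h^2$ times a function of $\lambda$, so the argument of Remark 3.2 applies again.

For each type, choose the indices $(i,j,l)$ uniformly and, independently, draw $\mathbf u$ from $\Lambda$. Apply the covering theorem to the resulting law, with $\eta=\varepsilon/(4n^7)$. There are at most $2n^7$ index triples. We obtain a partition of $[0,1]\times\mathcal H_n$ into at most $n^C$ groups. Two parameters in the same group satisfy exactly the same inequalities, except for $\mathbf u$ in a set of $\Lambda$-measure at most $\varepsilon$.

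Refine this partition according to the integer part of $\varepsilon^{-1}\sum_i\omega_i$. Each $\omega_i$ lies in $[1/n,1]$ and is nonincreasing in $h$. Hence it varies by at most $\varepsilon$ within a group.

Take two parameters in one group and a nonexceptional $\mathbf u$. They have the same nearest complete cases. Let $j$ be one of these.

* In **S1** and **S2**, the inequality $K_j\le0$ decides whether the denominator in (3) vanishes. If it does, the two weight vectors coincide. Otherwise put $\chi_i=\delta_i\omega_iK_i/K_j$.
* In **S3**, Lemma A.1(a) gives $K_j\ge K(u_0)$. Put $\chi_i=\delta_i\omega_iK_i/K(0)$.

In both cases, each $\chi_i$ changes by at most $2\varepsilon$ between the two parameters, and $\sum_i\chi_i\ge c/n$. Since $w_i=\chi_i/\sum_{i'}\chi_{i'}$, the weight vectors differ by at most $Cn^2\varepsilon$ in $\|\cdot\|_1$. After integration in $\mathbf u$, the difference is at most $Cn^2\varepsilon+2\varepsilon\le n^{-2}$. We form $\mathcal N_n$ by choosing one parameter from each group. □

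The last two lemmas serve for the converse statements. For large $n$, let $R_n(\mathbf z)$ be the least radius with $n\nu(\mathbf z,R_n(\mathbf z))=1$. It exists because $\nu$ has a density. By (A.2), $cn^{-1/d}\le R_n(\mathbf z)\le Cn^{-1/D}$. Let $t_n$ denote the $\alpha$th coordinate of $\mathbf x_n$.

**Lemma A.7.** *Let $h_n\in\mathcal H_n$ be deterministic, and put*

$$\lambda_n(\mathbf z)=\max\{h_n,R_n(\mathbf z)\},\qquad\phi_n(\mathbf z)=\frac{\lambda_n(\mathbf z)^{d-1}}{n\,\nu(\mathbf z,\lambda_n(\mathbf z))}.$$

*There are a constant $c_0>0$ and events $E_n$, determined by the design, with $P(E_n\mid\mathbf x_n,\delta_n)\ge1/(2e)$, such that almost surely, for all large $n$,*

$$W_{n,n}(t_n,h_n)\ge c_0\,\phi_n(\mathbf x_n)\quad\text{on }E_n\cap\{\delta_n=1,\ \mathbf x_n\in\mathcal C_0\}.$$

**Proof.** Condition on $\delta_n$ and on $\mathbf x_n=\mathbf z$, and write $\lambda=\lambda_n(\mathbf z)$. Let $\psi(u)=(1+u)^{-\gamma}$ in **S1** and **S2**, and let $\psi(u)=K((u-1)_+)$ in **S3**. With the variables $A_j$ defined for $N=n$, put

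$$\Gamma=\sum_{j<n}\delta_j\,\psi(\|\mathbf z-\mathbf x_j\|/\lambda)\,A_jA_n.$$

By Lemma A.3,

$$\mathbb E\,\Gamma\le Cn\int\psi(\|\mathbf z-\mathbf x\|/\lambda)\,\nu(d\mathbf x)\le C_1n\,\nu(\mathbf z,\lambda).$$

In **S1** and **S2**, the last step follows by summing over dyadic shells and using **P1** with $\gamma>D$. In **S3**, it follows from the integrability of $\psi(\|\cdot\|)$, **D2** and **P2**.

Let $E_n$ be the event that $\Gamma\le2eC_1n\,\nu(\mathbf z,\lambda)$ and, in case $h_n<R_n(\mathbf z)$, that $B(\mathbf z,\lambda)$ contains no complete case $j<n$. The second requirement has probability $(1-1/n)^{n-1}\ge1/e$. Markov's inequality therefore gives $P(E_n)\ge1/(2e)$.

Suppose that $E_n$ occurs and $\delta_n=1$, and let $\mathbf x\in\mathcal C\cap B(\mathbf z,u_0\lambda/2)$.

* Suppose $\lambda=h_n$, which is always so in **S3** for large $n$. Then $K_n\ge K(u_0)$ and $K_j\le C\psi(\|\mathbf z-\mathbf x_j\|/\lambda)$.
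* Suppose $\lambda>h_n$. Then every complete case $j<n$ satisfies $\|\mathbf x-\mathbf x_j\|>\|\mathbf z-\mathbf x_j\|/2>\lambda/2$, so $n$ is the unique nearest complete case. If $K_n=0$, then $w_n=1$. Otherwise **K2**(i) gives $K_j/K_n\le C\psi(\|\mathbf z-\mathbf x_j\|/\lambda)$.

In all cases, $1/w_n(\mathbf x,h_n)\le1+C\Gamma\le Cn\,\nu(\mathbf z,\lambda)$, where we used $n\,\nu(\mathbf z,\lambda)\ge1$. Integrate $w_n$ over $B(\mathbf z,u_0\lambda/2)$ and apply the lower bound in Lemma A.1(c). □

Let $\epsilon'$ be an independent copy of $\epsilon$. For $M>0$, define the nondecreasing function

$$G_M(w)=\tfrac12P\big(w\,(\inf\sigma)\,|\epsilon-\epsilon'|>2M\big).$$

**Lemma A.8.** *Under the basic assumptions alone, let $h_n>0$ be functions of the design. Almost surely on the event $\{\sum_nG_M(W_{n,n}(t_n,h_n))=\infty\}$, we have $|T_n(t_n,h_n)|>M$ infinitely often.*

**Proof.** Let $\mathcal F_n$ be generated by the whole design and by $\epsilon_1,\dots,\epsilon_n$. Then $T_n(t_n,h_n)=a+w\epsilon_n$, where $a$ and $w=W_{n,n}(t_n,h_n)\sigma(\mathbf x_n)$ are $\mathcal F_{n-1}$-measurable. For fixed $a$ and $w$, the triangle inequality gives

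$$P(|a+w\epsilon|>M)\ge\tfrac12P(w|\epsilon-\epsilon'|>2M).$$

Thus $P(|T_n(t_n,h_n)|>M\mid\mathcal F_{n-1})\ge G_M(W_{n,n}(t_n,h_n))$. Lévy's conditional Borel–Cantelli lemma gives the result. □

**Proof of Theorems 3.2.1 and 3.2.2.** In Theorem 3.2.1, (b) trivially implies (c), and the final assertion shows that (c) implies (a). It remains to prove the convergence statements and the divergence statements.

*Convergence.* We prove that (a) implies (b) in Theorem 3.2.1, together with Theorem 3.2.2(a).

The last term of (A.1) is zero for the integrated estimators. For the averaged ones, it tends to zero by the strong law. The second term tends to zero uniformly, by Lemma A.2.

For the first term, fix a design for which the conclusions of Lemmas A.5(a) and A.6 hold, and for which that of Lemma A.5(b) holds with conditional probability one. By Fubini's theorem, almost every design qualifies. Since $\max_{i\le n}|\xi_i|=o(n)$ a.s., it suffices to show that

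$$\max_{W\in\mathcal N_n}\Big|\sum_iW_i\xi_i\Big|\to0\quad\text{a.s.}$$

There are $r\in(1,2]$ and $b>0$ such that $\mathbb E|\xi_i|^r\le C$ and $\max_iW_i\le n^{-b}$ for all $W\in\mathcal N_n$. Put $\tau=b(r-1)/(2r)$, $U_i=W_i\xi_i$ and $U_i'=U_i\mathbb 1\{|U_i|\le n^{-\tau}\}$. Since $\sum_iW_i=1$, we have $\sum_i\mathbb E|U_i|^r\le Cn^{-2r\tau}$. Together with $\mathbb EU_i=0$, this gives

$$\Big|\sum_i\mathbb EU_i'\Big|\le Cn^{-\tau},\qquad\sum_i\mathbb E(U_i')^2\le Cn^{-2\tau},\qquad\sum_iP(U_i\ne U_i')\le Cn^{-r\tau}.$$

By Bernstein's inequality, $|\sum_iU_i'|>2n^{-\tau/2}$ has probability at most $2\exp(-cn^{\tau/2})$. By independence, the probability that $U_i\ne U_i'$ for at least $k$ indices is at most $(Cn^{-r\tau})^k$.

Fix $k$ so large that both bounds, multiplied by $|\mathcal N_n|\le n^C$, are summable. Almost surely, for all large $n$,

$$\max_{W\in\mathcal N_n}\Big|\sum_iW_i\xi_i\Big|\le2n^{-\tau/2}+k\max_{i\le n}\overline W_{i,n}|\xi_i|.$$

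The right side tends to zero by Lemma A.5(b). Hence (A.1) tends to zero uniformly in $t$ and $h\in\mathcal H_n$. Since $\widehat\mu\to\mu$, the convergence statements follow.

*Divergence.* In **S1**, assume $\mathbb E|\epsilon|^s=\infty$ and take $b_n=h_n\le n^{-1/d}$. In **S2** and **S3**, assume $\sum_nP(|\epsilon|>n\ell_n)=\infty$ and take $h_n=a_n$. Fix $M>0$. For $n\ge n_0$, with $n_0$ large, put

$$\zeta_n=\delta_n\mathbb 1\{\mathbf x_n\in\mathcal C_0\}\,G_M(c_0\phi_n(\mathbf x_n)).$$

These variables are independent and lie in $[0,1]$. We claim that $\sum_n\mathbb E\zeta_n=\infty$. Constants may now depend on $M$. We shall use that, for large $z$,

$$P(|\epsilon-\epsilon'|>z)\ge P(|\epsilon'|\le z)\,P(|\epsilon|>2z)\ge\tfrac12P(|\epsilon|>2z).\tag{A.9}$$

In **S1**, we have $R_n\le\lambda_n\le CR_n$, so **P1** gives $\phi_n\ge cR_n^{d-1}$. Moreover, $R_n(\mathbf z)>\rho$ exactly when $n<1/\nu(\mathbf z,\rho)$. By (A.3), for $\rho\le1$,

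$$\sum_{n\ge n_0}\nu\{\mathbf z\in\mathcal C_0:R_n(\mathbf z)>\rho\}\ge c\rho^{-d}-n_0.$$

Take $\rho=(C/|\epsilon-\epsilon'|)^{1/(d-1)}$ whenever this is at most one, and integrate over $(\epsilon,\epsilon')$. The claim follows, because $\mathbb E|\epsilon-\epsilon'|^s=\infty$ by (A.9).

In **S2** and **S3**, $\lambda_n$ is comparable to $\ell_n$, so $\phi_n\ge c/(n\ell_n)$. Inequality (A.8), applied to $\epsilon/z$, shows that $\sum_nP(|\epsilon|>zn\ell_n)=\infty$ for every $z\ge1$. The claim again follows from (A.9).

Now let $m_N=\sum_{n=n_0}^N\mathbb E\zeta_n$ and $\Sigma_N=\sum_{n=n_0}^N\zeta_n\mathbb 1_{E_n}$. Then

$$\mathbb E\Sigma_N\ge\frac{m_N}{2e},\qquad\mathbb E\Sigma_N^2\le\mathbb E\Big(\sum_{n=n_0}^N\zeta_n\Big)^2\le m_N^2+m_N.$$

By the Paley–Zygmund inequality, $P(\Sigma_N\ge m_N/(4e))\ge c$ for large $N$. So $\Sigma_N\uparrow\infty$ with positive probability. By Lemmas A.7 and A.8, the variable

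$$\limsup_n\ \sup_t|T_n(t,h_n)|$$

is at least $M$ with positive probability. This variable is unchanged by finite permutations of the observations, so it is a.s. constant by the Hewitt–Savage zero–one law. As $M$ is arbitrary, it is a.s. infinite. Since $g_\alpha$ is bounded and $\widehat\mu$ converges, $\limsup_n\Delta_n(h_n)=\infty$ a.s. □

**Proof of Proposition 3.2.1.** For the integrated estimators, $\widehat\mu_h-\mu$ is the integral of (A.1) with respect to $Q_\alpha(dt)$. We showed, without using $\widehat\mu$, that (A.1) tends to zero uniformly.

For the averaged estimators, replace $\Lambda^t$ by the empirical law $P_n$ of $\mathbf x_1,\dots,\mathbf x_n$. Lemmas A.4 and A.5 use only the upper bound of Lemma A.1(c). This bound holds for $P_n$, because the empirical mass of a ball is at most that of its projection. Lemma A.6 holds with $h$ as the only parameter, on taking $\mathbf z_i=\mathbf x_i-\mathbf u$ with $\mathbf u$ drawn from $P_n$. The convergence proof then gives

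$$\sup_{h\in\mathcal H_n}\Big|\widehat\mu_h-\int m\,dP_n\Big|\to0\quad\text{a.s.},$$

and $\int m\,dP_n\to\mu$ by the strong law. □

**Proof of Corollary 3.2.1.** (a) By Egorov's theorem, outside an event of arbitrarily small probability we have $\widehat h_n\le b_n$ for all large $n$, for some deterministic $b_n\to0$. Apply Theorem 3.2.1(b). The statement on $\widehat m$ follows by summing over $\alpha$.

(b) Take $b_n=h_n$, $a_1=\min\{h_1,1\}$ and, for $n\ge2$,

$$a_n^d=\frac{\log n}n\,\inf_{k\ge n}\frac{kh_k^d}{\log k}.$$

Then $a_n\le h_n$, $na_n^d/\log n\to\infty$, and **H1** holds with $\theta=1/d$. Since $n\ell_n\ge n^{1/s}$, we have $\sum_nP(|\epsilon|>n\ell_n)\le\mathbb E|\epsilon|^s$. Theorem 3.2.2(a) applies.

(c) Apply Theorem 3.2.2 with $a_n=b_n=n^{-\kappa}$, for which $n\ell_n=n^{1-\min\{\kappa,1/d\}}$. □

**Proof of Theorem 3.3.1.** The second term of (A.1) is $O(\ell_n^\beta\log^2n)$ by Lemma A.2. The third is $O(\sqrt{\log n/n})$ by Hoeffding's inequality.

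For the first term, condition on the design and pass to $\mathcal N_n$, at a cost of $o(1/n)$. By Lemma A.5(a), all weights are eventually at most $\bar w=n^{\tau/2}/(n\ell_n)$, and $\bar w\ge1/n$. Almost surely, $\max_{i\le n}|\epsilon_i|\le n^{1/r}$ for large $n$. We may therefore replace $\xi_i$ by $\xi_i'=\xi_i\mathbb 1\{|\epsilon_i|\le n^{1/r}\}$. For $W\in\mathcal N_n$,

$$|W_i\xi_i'|\le Cn^{1/r}\bar w,\qquad\Big|\sum_iW_i\,\mathbb E\xi_i'\Big|\le Cn^{1/r-1}\le Cn^{1/r}\bar w,$$

$$\sum_iW_i^2\,\mathbb E(\xi_i')^2\le C\bar w(1+n^{2/r-1})\le C(\bar w+n^{2/r}\bar w^2).$$

Bernstein's inequality, a union bound over $\mathcal N_n$ and the Borel–Cantelli lemma show that the first term is $O\big((\sqrt{\bar w}+n^{1/r}\bar w)\log n\big)$ a.s. The same bounds apply to $\widehat\mu_{h_n}-\mu$, as in the proof of Proposition 3.2.1. □

**Proof of Proposition 3.3.1.** Let $z_1>z_2>\cdots$ be the successive lower records of the second coordinate among the complete cases. Let $H$ be the distribution function of $X_2$ given $\delta=1$.

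The numbers $-\log H(z_k)$ are the upper records of a standard exponential sequence. Their increments are independent standard exponentials, so $-k^{-1}\log H(z_k)\to1$ a.s. Since $H(z)\le C\exp\{-\exp(z^{-3})\}$, we get $z_k\ge(\log2k)^{-1/3}$ for all large $k$.

Suppose that the $k$th record occurs at time $n$. Then $\mathbf x_n$ is the unique nearest complete case of every point of the segment $\{t_n\}\times[0,z_k]$. For the Gaussian kernel, $w_n\to1$ at each of these points as $h\downarrow0$. By Fatou's lemma, there is a least integer $l\ge0$ for which $h_n=2^{-l}b_n$ gives $W_{n,n}(t_n,h_n)\ge z_k/2$. At all other times, put $h_n=b_n$. These bandwidths are functions of the design.

For normal errors and any $M>0$, we have, for large $k$,

$$G_M(z_k/2)\ge c\exp\{-C(\log2k)^{2/3}\}\ge1/k.$$

The series in Lemma A.8 therefore diverges a.s. for every $M$. Since $g_1$ is bounded and $\widehat\mu$ converges, the result follows. □
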